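\documentclass[11pt,fleqn,a4paper]{article}
\usepackage{amsmath,amssymb}
\usepackage[margin=1in]{geometry}
\newcommand{\E}{\mathbb{E}}
\newcommand{\V}{\mathbb{V}}
\newcommand{\I}{\mathbb{I}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cJ}{\mathcal{J}}
\newcommand{\cm}{\mathsf{c}_m}
\newcommand{\norm}[1]{\Vert{#1}\Vert}
\newcommand{\jb}[1]{\langle{#1}\rangle}
\newcommand{\given}{\,|\,}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\dv}{\operatorname{div}}
\newcommand{\hd}[1]{\vskip 1em\noindent\textbf{#1}~~~~}
\newcommand{\qed}{\hfill$\blacksquare$}
\begin{document}

\begin{center}
\textbf{\Large How much can smoothing improve quantile regression?}\vskip 1em
Claude. Autonomous unpublished manuscript
\end{center}

\hd{Abstract}Convolution smoothing lowers the mean squared error of a quantile regression if the bandwidth suits the unknown conditional density. We determine how large this gain can be and when the data alone can secure it. Over densities with smoothness $s>1$, no estimator can guarantee a relative gain of larger order than $n^{-1/(2s+1)}$. With an explicit kernel, the bias-variance tradeoff of convolution smoothing is optimal among all estimators, constant included. If the smoothness is unknown, the answer depends on the number of coefficients of interest. With three or more, a closed-form combination of smoothed estimators uniformly dominates the standard estimator in large samples and attains the optimal order of gain at every smoothness level. With one or two, this is impossible: any procedure that attains the optimal order must lose a comparable amount against the standard estimator at some less smooth density. For every number of coefficients, we find the exact order of the largest gain compatible with a given worst-case loss.

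\vskip 1em
\noindent{\small\textbf{JEL classification numbers}~~~~C13, C14, C21\\
\textbf{Keywords}~~~~adaptation, convolution-based smoothing, data-driven bandwidth, second-order minimax risk, Stein effect.}

\section{Introduction}

The quantile regression (QR) estimator of Koenker and Bassett (1978) is asymptotically efficient if the conditional density at the target quantile does not vary with the covariates (Newey and Powell, 1990). Even then it can be improved. Fernandes, Guerre and Horta (2021, henceforth FGH) convolve the check function with a kernel and show that a bandwidth $h$ removes a fraction of order $h$ from the variance. If the conditional density has $s$ derivatives, the best bandwidth and the resulting relative gain are both of order $n^{-1/(2s+1)}$. Kaplan and Sun (2017) reach a similar conclusion for smoothed estimating equations. A term that vanishes so slowly matters in practice: some designs in FGH exhibit reductions of 20\% to 30\% in mean squared error (MSE).

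This leaves two questions open. One is whether convolution smoothing collects all there is to gain, or whether some other estimator does much better. The other is whether the gain is feasible. The optimal bandwidth depends on the number and the size of the derivatives of the density, and a bandwidth that is too large makes smoothing worse than no smoothing. FGH resort to a rule of thumb and list adaptive bandwidth choice among the directions for further work. One would like a data-driven procedure that obtains the optimal gain and never falls behind the standard estimator.

We answer both questions. We define the gain of an estimator as $n$ times the amount by which it reduces the finite-sample MSE of the standard QR estimator of $p$ linear combinations of the coefficients. The number $p$ turns out to be decisive, whatever the number of control variables.

The paper makes four contributions. First, we show that $n^{-1/(2s+1)}$ is the largest order of gain that any estimator can guarantee over densities with smoothness $s$. Second, we identify a kernel for which no estimator improves on the bias-variance tradeoff of convolution smoothing, even in the constant. Third, for $p\ge 3$, we construct an estimator that dominates the standard one uniformly and recovers, at every distribution, a fixed fraction of the gain of the best bandwidth on a dyadic grid. Fourth, we prove that no such estimator exists for $p\le 2$ and determine exactly what is possible instead. For instance, among the estimators that never lose to the standard one at smoothness $r>1$, the largest gain that can be guaranteed at smoothness $s>r$ has order
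\begin{equation}\label{eq:intro}
\begin{cases}
n^{-\frac12\left(\frac1{2r+1}+\frac1{2s+1}\right)}\,(\ln n)^{\frac{s}{2s+1}}&\text{if }p=1,\\[1ex]
n^{-\frac1{2s+1}}\,(\ln n)^{-1}(\ln\ln n)^{\frac{2s}{2s+1}}&\text{if }p=2,\\[1ex]
n^{-\frac1{2s+1}}&\text{if }p\ge 3.
\end{cases}
\end{equation}
The negative results apply to all estimators, and hence to every plug-in, cross-validation or Lepski-type bandwidth.

Second-order gains from smoothing sample quantiles go back to Azzalini (1981), Falk (1984), and Sheather and Marron (1990). He, Pan, Tan and Zhou (2023) extend the theory of FGH to many regressors. All these papers evaluate particular estimators. The closest results on optimality that we know of are those of Golubev and Levit (1996a,b), who obtain exact second-order minimax constants and adaptive smoothers for a distribution function under integrated loss. See also Dalalyan, Golubev and Tsybakov (2006) for a semiparametric shift model. An integrated loss involves infinitely many coordinates, so the obstruction in \eqref{eq:intro} does not arise there. First-order improvements on standard QR come from weighting (Newey and Powell, 1990) or from imposing linearity at all quantile levels (Chen, Lin, Wang and Ying, 2017). They vanish if the errors are independent of the covariates, and so do not settle what can be guaranteed.

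Our arguments borrow several ideas from Gaussian decision theory. The special role of dimension three is due to Stein (1956, 1981), and its link with potential theory to Brown (1971) and, in second-order asymptotics, to Levit (1982). Our estimator for $p\ge3$ is a multiple shrinkage rule in the sense of George (1986). Kim and White (2001) apply Stein shrinkage to median regression at the first order. Bickel (1983) and Armstrong, Kline and Sun (2025) study the tradeoff between gain and worst-case loss for a normal mean. Our impossibility proofs start from the differential inequality method of Hodges and Lehmann (1951) and the hardest-subfamily argument of Donoho (1994). The logarithmic numerators in \eqref{eq:intro} come from unbiased estimation of band-limited functions, a device of Lepski, Nemirovski and Spokoiny (1999).

Section 2 defines the gain and the estimators. Section 3 states the assumptions and results, and Section 4 concludes. Appendix A contains all proofs.

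\section{Smoothed QR estimators and their gain}

We observe independent copies $(Y_i,X_i)$, $i=1,\ldots,n$, of $(Y,X)\in\mathbb{R}\times\mathbb{R}^d$ with law $P$. The level $\tau\in(0,1)$ is fixed and
\begin{equation}\label{eq:model}
Y=X'\beta+e,\qquad F(0\given X)=\tau,
\end{equation}
where $F(\cdot\given x)$ and $f(\cdot\given x)$ are the conditional distribution and density functions of $e$. The parameter of interest is $\theta:=A\beta$, for a given $p\times d$ matrix $A$ of rank $p$. Let
\[
D:=\E[XX'f(0\given X)],\qquad\Sigma:=\tau(1-\tau)D^{-1}\E[XX']D^{-1},\qquad\Lambda:=AD^{-1}A'.
\]

The standard estimator $\widehat\beta$ is any minimizer of $\sum_i\rho_\tau(Y_i-X_i'b)$, with $\rho_\tau(u):=u[\tau-\I(u<0)]$. FGH replace $\rho_\tau$ by its convolution with $k_h(\cdot):=k(\cdot/h)/h$. With $K(u):=\int_{-\infty}^uk(v)\dd v$, their objective function has gradient and Hessian
\[
\widehat R_h^{(1)}(b)=\frac1n\sum_{i=1}^nX_i\Big[K\Big(\frac{X_i'b-Y_i}h\Big)-\tau\Big],\qquad\widehat R_h^{(2)}(b)=\frac1n\sum_{i=1}^nX_iX_i'\,k_h(X_i'b-Y_i).
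\]
Higher-order kernels make this objective nonconvex. We therefore use the one-step version
\[
\widehat\beta_h:=\widehat\beta-\big[\widehat R_h^{(2)}(\widehat\beta)\big]^{-1}\widehat R_h^{(1)}(\widehat\beta).
\]
Here and below, an estimator is set to zero whenever its formula is undefined. Three kernel constants appear in what follows:
\[
a_k:=\int_0^\infty(1-K),\qquad b_k:=2\int_0^\infty(1-K)^2,\qquad c_k:=2\int_0^\infty K(1-K)=2a_k-b_k.
\]

\subsection{The gain of an estimator}

For any estimator $T$ of $\theta$, define the risk and the gain by
\[
\mathcal R_n(T,P):=n\,\E\min\big\{\norm{T-\theta}^2,1\big\},\qquad\cG_n(T,P):=\mathcal R_n(A\widehat\beta,P)-\mathcal R_n(T,P).
\]
The truncation serves only to dispense with moment conditions on $e$. These are exact finite-sample quantities, not moments of a linear approximation. Since $\mathcal R_n(A\widehat\beta,P)$ tends to $\tr(A\Sigma A')$, the gain has the same order as the relative reduction in MSE.

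\subsection{Combining bandwidths}

Let $h_0:=n^{-1/3}$, which is smaller than every bandwidth of interest, and $\widehat\Lambda:=A[\widehat R^{(2)}_{h_0}(\widehat\beta)]^{-1}A'$. The statistic
\[
\widehat V_h:=\frac{\sqrt n}{a_k\sqrt h}\,\widehat\Lambda^{-1}A\big(\widehat\beta_{h_0}-\widehat\beta_h\big)
\]
measures the smoothing bias at $h$ with noise of order one. Its covariance with the estimation error $\sqrt nA(\widehat\beta_{h_0}-\beta)$ is close to $\sqrt h\,I_p$. Stein's identity then suggests that subtracting $\sqrt{h/n}\,g(\widehat V_h)$ from $A\widehat\beta_{h_0}$ yields a gain of about $h\,\E[2\dv g-\norm g^2]$. A fixed bandwidth corresponds to a linear $g$, which is harmful if the bias is large. A nonzero field with $2\dv g\ge\norm g^2$ everywhere exists only if $p\ge3$.

Let $\eta_s:=n^{-1/(2s+1)}$. Given a range $[r,\bar s]$ of smoothness levels, let $h_1,\ldots,h_N$ be the numbers $h_j=2^{j-1}\eta_r$ that do not exceed $\eta_{\bar s}$. Our estimator for $p\ge3$ is
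\begin{equation}\label{eq:est}
\widetilde\theta:=A\widehat\beta_{h_0}-\frac1{2\sqrt n}\sum_{j=1}^N\pi_j\,\frac{\sqrt{h_j}\,\widehat V_{h_j}}{1+\norm{\widehat V_{h_j}}^2},\qquad\pi_j\propto\frac{h_j^{1/8}}{\big(1+\norm{\widehat V_{h_j}}^2\big)^{1/4}},\qquad\sum_{j=1}^N\pi_j=1.
\end{equation}
It requires one standard QR fit and $O(\ln n)$ Newton steps. The weights favor large bandwidths at which no bias is visible.

\section{Asymptotic theory}

We write $\norm\cdot$ for the Euclidean norm and $f^{(j)}$ for the $j$th derivative of $f(\cdot\given x)$. The letters $c$ and $C$ denote positive constants that depend on neither $n$ nor $P$ and may change between occurrences. The notation $x_n\asymp y_n$ means that $c\le x_n/y_n\le C$ for all large $n$.

\subsection{Assumptions}

Fix real numbers $1<r<\bar s$ and a constant $M$.

\hd{Assumption X}The law of $X$ is fixed and has bounded support, and $\E[XX']$ is nonsingular.

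\hd{Assumption Q}For $s\in[r,\bar s]$ and $l:=\lceil s\rceil-1$, the class $\cP_s$ consists of all laws satisfying \eqref{eq:model} for some $\beta\in\mathbb R^d$ and such that, for all $x$, $u$ and $v$,
\[
f(0\given x)\ge1/M,\qquad\max_{0\le j\le l}|f^{(j)}(u\given x)|\le M,\qquad|f^{(l)}(u\given x)-f^{(l)}(v\given x)|\le2M|u-v|^{s-l}.
\]
The constant $M$ is so large that the unit-scale logistic density with $\tau$-quantile zero satisfies these bounds for $s=\bar s$ with $M/2$ in place of $M$.

\hd{Assumption K}The kernel $k$ is even and continuously differentiable, with $|k(u)|+|k^{(1)}(u)|\le C\exp(-c|u|)$. It integrates to one, its moments of orders $1,\ldots,\lceil\bar s\rceil$ vanish, and $c_k>0$.

\vskip 1em
These assumptions hold throughout and call for a few comments. First, the classes are nested, with $\cP_s\subset\cP_r$. Second, they allow heteroskedasticity of unknown form and impose no smoothness in $x$. Third, the impossibility results hold for each given design, even if the design is known. Fourth, $r>1$ is a uniform counterpart of the continuous differentiability that FGH require. Finally, their Gaussian-type kernels of sufficiently high order satisfy Assumption K, and $c_k>0$ implies $a_k>0$.

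\subsection{The largest possible gain}

We begin with known smoothness.

\hd{Theorem 1}\emph{For every $p\ge1$ and $s\in[r,\bar s]$,
\[
\sup_T\inf_{P\in\cP_s}\cG_n(T,P)\asymp\eta_s,
\]
where the supremum is over all estimators. The estimator $A\widehat\beta_h$ attains this order for $h=c\,\eta_s$ with $c$ small enough.}

\vskip 1em
The improvement that FGH find in the asymptotic MSE is thus present in the actual risk, uniformly over $\cP_s$, and its order cannot be increased.

To compare constants, take $p=1$ and an integer $m\ge2$. The bias of $A\widehat\beta_h$ is governed by the roughness near zero of $\phi_P(u):=AD^{-1}\E[Xf(u\given X)]$, which we measure by
\[
\cJ_h(P):=\int_{|u|\le\sqrt h}\big[\phi_P^{(m)}(u)\big]^2\dd u.
\]
We set $\cJ_h(P)=\infty$ if the weak derivative does not exist. The matching H\"older exponent is $m-1/2$.

\hd{Theorem 2}\emph{Let $p=1$, $m-1<r<\bar s=m-1/2$, $h\asymp n^{-1/(2m)}$, and $\cm:=[4m^2\sin(\pi/(2m))]^{-1}$. Let $k$ have Fourier transform $1/(1+\omega^{2m})$. For every $\epsilon>0$ and all large $n$,
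\begin{equation}\label{eq:sharp}
\cG_n(A\widehat\beta_h,P)\ge\cm h\big[(1-\epsilon)(2m+1)\Lambda-(1+\epsilon)\,nh^{2m}\cJ_h(P)\big]\quad\text{for all }P\in\cP_r,
\end{equation}
whereas for every estimator $T$ there is some $P\in\cP_r$ with}
\begin{equation}\label{eq:sharp2}
\cG_n(T,P)\le\cm h\big[(1+\epsilon)(2m+1)\Lambda-nh^{2m}\cJ_h(P)\big].
\end{equation}

In \eqref{eq:sharp}, the first term is the variance reduction and the second is the price of roughness. By \eqref{eq:sharp2}, no estimator, however nonlinear, offers a larger variance reduction at the same price. The optimal kernel is the equivalent kernel of spline smoothing (Silverman, 1984). For $m=2$ it is $k(u)=\frac12\exp(-|u|/\sqrt2)\sin(|u|/\sqrt2+\pi/4)$.

\subsection{Data-driven smoothing with three or more coefficients}

The estimator \eqref{eq:est} uses neither $s$ nor $M$.

\hd{Theorem 3}\emph{Let $p\ge3$. There is $c>0$ such that, for all large $n$ and every $P\in\cP_r$,
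\[
\cG_n(\widetilde\theta,P)\ge c\,\max\Big\{\eta_r,\ \max_{1\le j\le N}\cG_n(A\widehat\beta_{h_j},P)\Big\}.
\]
In addition, $\inf_{P\in\cP_s}\cG_n(\widetilde\theta,P)\ge c\,\eta_s$ simultaneously for all $s\in[r,\bar s]$.}

\vskip 1em
Beyond a sample size that does not depend on $P$, the estimator $\widetilde\theta$ therefore has strictly smaller risk than standard QR throughout $\cP_r$. It also recovers a fixed fraction of the gain of an oracle who knows $P$ and picks the best bandwidth on the grid. There is no logarithmic price for adaptation.

\subsection{The tradeoff between gain and loss}

Fix $s\in(r,\bar s]$. Consider a researcher who hopes that $P\in\cP_s$, is sure only that $P\in\cP_r$, and tolerates a loss of at most $H\ge0$ relative to standard QR. The best gain she can guarantee on $\cP_s$ is
\[
\cG_n^*(H):=\sup\Big\{\inf_{P\in\cP_s}\cG_n(T,P):\ T\text{ such that }\inf_{P\in\cP_r}\cG_n(T,P)\ge-H\Big\}.
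\]
Our main result gives its exact order.

\hd{Theorem 4}\emph{Let $\varrho:=\max\{16,\eta_s/(\eta_r+H)\}$. Uniformly in $0\le H\le\eta_s$,}
\[
\cG_n^*(H)\asymp\eta_s\times\begin{cases}
\varrho^{-1/2}\,(\ln\varrho)^{s/(2s+1)}&\text{if }p=1,\\[.5ex]
(\ln\varrho)^{-1}(\ln\ln\varrho)^{2s/(2s+1)}&\text{if }p=2,\\[.5ex]
1&\text{if }p\ge3.
\end{cases}
\]

Setting $H=0$ gives \eqref{eq:intro}. Take $r=2$ and $s=4$, for example. The conservative bandwidth gains $n^{-1/5}$ and the oracle gains $n^{-1/9}$. With three coefficients the oracle order is available without any loss, whereas with one coefficient the best loss-free gain is of order $n^{-7/45}(\ln n)^{4/9}$.

For $p\le2$, the factor multiplying $\eta_s$ vanishes as $\varrho\to\infty$. Since $\eta_s/\eta_r\to\infty$, the next result is immediate.

\hd{Corollary 1}\emph{Let $p\le2$. If $\inf_{P\in\cP_s}\cG_n(T,P)\ge c\,\eta_s$ for all large $n$, then there are $\tilde c>0$ and $P_n\in\cP_r$ such that $\cG_n(T,P_n)\le-\tilde c\,\eta_s$ for all large $n$.}

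\vskip 1em
This holds however close $r$ is to $s$. It does not prevent a plug-in rule from eventually gaining at each fixed smooth law. It says that, at every large sample size, a rule with the optimal guarantee loses somewhere an amount of the same order. The corollary also applies to each coordinate of $\widetilde\theta$, so Theorem 3 is necessarily a statement about total MSE.

\section{Concluding remarks}

Convolution smoothing extracts the largest second-order gain that can be guaranteed in quantile regression. With unknown smoothness, this order of gain can be had without risking a loss if and only if the loss function involves at least three coefficients. For a single coefficient, such as a quantile treatment effect, the choice of bandwidth entails a tradeoff that no selection method removes.

The analysis has limits. We keep $d$ and $\tau$ fixed, Theorems 1, 3 and 4 give orders but not constants, and we do not evaluate $\widetilde\theta$ by simulation. Natural next steps are to find the best constant in Theorem 3, to pool one coefficient across several quantile levels, and to derive an analogue of Theorem 4 for the length of confidence intervals.

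\section*{References}
{\small\setlength{\parindent}{0pt}\setlength{\parskip}{.4ex}

Armstrong, T.B., Kline, P. and Sun, L. (2025). Adapting to misspecification. \emph{Econometrica} 93.

Azzalini, A. (1981). A note on the estimation of a distribution function and quantiles by a kernel method. \emph{Biometrika} 68.

Bickel, P.J. (1983). Minimax estimation of the mean of a normal distribution subject to doing well at a point. In \emph{Recent Advances in Statistics}. Academic Press.

Boucheron, S., Bousquet, O. and Lugosi, G. (2005). Theory of classification: A survey of some recent advances. \emph{ESAIM: Probability and Statistics} 9.

Brown, L.D. (1971). Admissible estimators, recurrent diffusions, and insoluble boundary value problems. \emph{Annals of Mathematical Statistics} 42.

Chen, K., Lin, Y., Wang, Z. and Ying, Z. (2017). Nearly semiparametric efficient estimation of quantile regression. arXiv:1705.09599.

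Dalalyan, A.S., Golubev, G.K. and Tsybakov, A.B. (2006). Penalized maximum likelihood and semiparametric second-order efficiency. \emph{Annals of Statistics} 34.

Donoho, D.L. (1994). Statistical estimation and optimal recovery. \emph{Annals of Statistics} 22.

Falk, M. (1984). Relative deficiency of kernel type estimators of quantiles. \emph{Annals of Statistics} 12.

Fernandes, M., Guerre, E. and Horta, E. (2021). Smoothing quantile regressions. \emph{Journal of Business and Economic Statistics} 39. arXiv:1905.08535.

George, E.I. (1986). Minimax multiple shrinkage estimation. \emph{Annals of Statistics} 14.

Golubev, G.K. and Levit, B.Y. (1996a). On the second order minimax estimation of distribution functions. \emph{Mathematical Methods of Statistics} 5.

Golubev, G.K. and Levit, B.Y. (1996b). Distribution function estimation: Adaptive smoothing. \emph{Mathematical Methods of Statistics} 5.

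He, X., Pan, X., Tan, K.M. and Zhou, W.-X. (2023). Smoothed quantile regression with large-scale inference. \emph{Journal of Econometrics} 232.

Hodges, J.L. and Lehmann, E.L. (1951). Some applications of the Cram\'er-Rao inequality. \emph{Proceedings of the Second Berkeley Symposium}.

Kaplan, D.M. and Sun, Y. (2017). Smoothed estimating equations for instrumental variables quantile regression. \emph{Econometric Theory} 33.

Kim, T.-H. and White, H. (2001). James-Stein-type estimators in large samples with application to the least absolute deviations estimator. \emph{Journal of the American Statistical Association} 96.

Koenker, R. and Bassett, G. (1978). Regression quantiles. \emph{Econometrica} 46.

Lepski, O., Nemirovski, A. and Spokoiny, V. (1999). On estimation of the $L_r$ norm of a regression function. \emph{Probability Theory and Related Fields} 113.

Levit, B.Y. (1982). Minimax estimation and positive solutions of elliptic equations. \emph{Theory of Probability and Its Applications} 27.

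Newey, W.K. and Powell, J.L. (1990). Efficient estimation of linear and type I censored regression models under conditional quantile restrictions. \emph{Econometric Theory} 6.

Sheather, S.J. and Marron, J.S. (1990). Kernel quantile estimators. \emph{Journal of the American Statistical Association} 85.

Silverman, B.W. (1984). Spline smoothing: The equivalent variable kernel method. \emph{Annals of Statistics} 12.

Stein, C. (1956). Inadmissibility of the usual estimator for the mean of a multivariate normal distribution. \emph{Proceedings of the Third Berkeley Symposium}.

Stein, C. (1981). Estimation of the mean of a multivariate normal distribution. \emph{Annals of Statistics} 9.
\par}

\appendix
\section{Proofs of main results}

All statements hold for $n$ large enough, uniformly over $P\in\cP_r$. Let $L:=\ln n$, $\jb v:=(1+\norm v^2)^{1/2}$, $\psi(e):=\tau-\I(e\le0)$ and $\delta(u):=K(-u)-\I(u\le0)$. The function $\delta$ is odd away from zero and decays exponentially, with $\int_0^\infty\delta=a_k$ and $\int\delta^2=b_k$. The eigenvalues of $D$ and $\Lambda$ lie in $[c,C]$. We fix a compact convex set $\mathcal L$ of positive-definite matrices that contains a neighborhood, of fixed radius, of every possible $\Lambda$.

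\subsection{Linear representations}

\hd{Lemma 1}\emph{With probability at least $1-n^{-10}$, $\norm{\widehat\beta-\beta}\le C\sqrt{L/n}$. Moreover, $\mathcal R_n(A\widehat\beta,P)=\tr(A\Sigma A')+O(L^2n^{-3/8})$.}

\hd{Proof of Lemma 1}Let $Z:=n^{-1/2}D^{-1}\sum_iX_i\psi(e_i)$ and $\nu(u):=n^{-1/2}\sum_ig_i(u)$, where $g_i(u)$ is $X_i[\I(e_i\le X_i'u)-\I(e_i\le0)]$ minus its mean. We use the relative deviation inequality for Vapnik-Chervonenkis classes (Boucheron, Bousquet and Lugosi, 2005, Section 5). It implies that, with probability at least $1-n^{-11}$, the empirical frequency of every set $S$ in such a class is within $C(\sqrt{P(S)L/n}+L/n)$ of $P(S)$. Apply it to the sets $\{X'u<e\le X'\tilde u,\ \pm X^{(j)}>x\}$, where $X^{(j)}$ is a coordinate of $X$, and integrate over $x$ between zero and the bound on $|X^{(j)}|$. Together with Hoeffding's inequality, this gives an event of probability at least $1-n^{-10}$ on which
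\begin{equation}\label{eq:osc}
\norm Z\le C\sqrt L,\qquad\norm{\nu(u)-\nu(\tilde u)}\le C\big(\sqrt{L\norm{u-\tilde u}}+L/\sqrt n\big)\quad\text{for all }u,\tilde u.
\end{equation}
A subgradient of the averaged check loss at $\beta+u$ is
\[
\frac1n\sum_{i=1}^nX_i[\I(e_i\le X_i'u)-\tau]=Du+O(\norm u^2)+n^{-1/2}[\nu(u)-DZ].
\]
Its inner product with $u$ is positive on a sphere of radius $C\sqrt{L/n}$. By convexity, $\widehat u:=\widehat\beta-\beta$ lies inside this sphere.

Almost surely at most $d$ residuals vanish, so the subgradient is $O(1/n)$ at $\widehat u$. Hence $\sqrt n\,\widehat u=Z-D^{-1}\nu(\widehat u)+O(L/\sqrt n)$. By \eqref{eq:osc}, $\norm{\widehat u-Z/\sqrt n}\le C(L/n)^{3/4}$, and a second use of \eqref{eq:osc} gives
\[
\sqrt n\,\widehat u=Z-D^{-1}\nu(Z/\sqrt n)+O(Ln^{-3/8}),\qquad\norm{\nu(Z/\sqrt n)}^2\le CL^2n^{-1/2}.
\]
The exceptional event contributes $O(n^{-9})$ to all the second moments involved, and $\E[ZZ']=\Sigma$. It remains to bound $\E[Z\nu(Z/\sqrt n)']=\sqrt n\,\E[Zg_1(Z/\sqrt n)']$.

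Let $Z^-$ be $Z$ without its first summand and $u^-:=Z^-/\sqrt n$. Then
\[
Zg_1(Z/\sqrt n)'=Z^-g_1(u^-)'+(Z-Z^-)g_1(u^-)'+Z\big[g_1(Z/\sqrt n)-g_1(u^-)\big]'.
\]
The first term has mean zero by independence. The second has mean $O(1/n)$, because $\norm{Z-Z^-}\le C/\sqrt n$ and $\E\norm{g_1(u^-)}\le C\,\E\norm{u^-}\le C/\sqrt n$. So does the third, because the supremum of $\norm{g_1(u)-g_1(u^-)}$ over $\norm{u-u^-}\le C/n$ has conditional mean $O(1/n)$ given $Z^-$. The cross moment is therefore $O(n^{-1/2})$.\qed

\vskip 1em
From now on, $h_1,\ldots,h_N$ is any deterministic list of $N\le2L$ bandwidths in $[\eta_r/L,L\eta_{\bar s}]$. Let $S_h:=\widehat R_h^{(1)}(\beta)$, $D_h:=\E\widehat R_h^{(2)}(\beta)$, and
\[
Z_h:=-\sqrt n\,D_h^{-1}S_h,\qquad\zeta:=AZ_{h_0},\qquad V_j:=\frac{\Lambda^{-1}A(Z_{h_0}-Z_{h_j})}{a_k\sqrt{h_j}},\qquad\mu_j:=\E V_j.
\]
These statistics are sums of independent terms. We write $\zeta-\E\zeta=n^{-1/2}\sum_i\zeta_i$ and $V_j-\mu_j=n^{-1/2}\sum_i\omega_{ij}$.

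\hd{Lemma 2}\emph{There is $c_*>0$ such that the following statements hold.}

\noindent$(i)$ \emph{With probability at least $1-n^{-9}$, we have $\norm\zeta\le C\sqrt L$, $\max_jh_j\norm{V_j}^2=o(n)$, and
\[
\norm{\sqrt nA(\widehat\beta_{h_0}-\beta)-\zeta}+\norm{\widehat\Lambda-\Lambda}\le CLn^{-1/3},\qquad\norm{\widehat V_{h_j}-V_j}\le CL\big(n^{-1/6}\jb{V_j}+h_j^r\big)\ \text{ for all }j.
\]}
\noindent$(ii)$ \emph{$\norm{\E\zeta}\le Cn^{-1/6}$ and $\E\norm\zeta^2=\tr(A\Sigma A')+O(n^{-1/3})$. On $\cP_s$, $\norm{\mu_j}^2\le Cnh_j^{2s+1}$.}

\noindent$(iii)$ \emph{$\norm{\zeta_i}\le C$, $\norm{\omega_{ij}}\le Ch_j^{-1/2}$, $\E\norm{\omega_{ij}}^2\le C$, and}
\[
\mathrm{Cov}(\zeta,V_j)=\sqrt{h_j}\,\big[I_p+O(n^{-c_*})\big],\qquad\V(V_j)=b_ka_k^{-2}\Lambda^{-1}+O(n^{-c_*}).
\]

\hd{Proof of Lemma 2}Let $h\in\{h_0,\ldots,h_N\}$. We have $\E S_h=\E\big[X\int\{F(hz\given X)-\tau\}k(z)\dd z\big]$ and $D_h=\E\big[XX'\int f(hz\given X)k(z)\dd z\big]$. Taylor's formula and the vanishing moments of $k$ give $D_h=D+O(h^r)$, and $\E S_h=O(h^{s+1})$ on $\cP_s$.

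By Hoeffding's inequality, $\norm{S_h}\le C(\sqrt{L/n}+h^{r+1})$ with probability at least $1-n^{-11}$. The summands of $\widehat R_h^{(2)}(b)$ have size and variance $O(1/h)$ and are $O(h^{-2})$-Lipschitz in $b$. Their mean is $O(1)$-Lipschitz in $b$. Bernstein's inequality on a grid of mesh $n^{-2}$ then shows that, with the same probability, $\norm{\widehat R_h^{(2)}(b)-D_h}\le C\sqrt{L/(nh)}$ whenever $\norm{b-\beta}\le C\sqrt{L/n}$.

Let $\bar D_h$ be the average of $\widehat R_h^{(2)}$ along the segment from $\beta$ to $\widehat\beta$. Then
\[
\widehat\beta_h-\beta=\big[\widehat R_h^{(2)}(\widehat\beta)\big]^{-1}\Big\{\big[\widehat R_h^{(2)}(\widehat\beta)-\bar D_h\big](\widehat\beta-\beta)-S_h\Big\}.
\]
Lemma 1 and the above bounds yield $\sqrt n(\widehat\beta_h-\beta)=Z_h+O\big(L(nh)^{-1/2}+Lh^{r+1/2}\big)$. Part $(i)$ follows since $h\ge n^{-1/3}$.

The summand of $\sqrt nZ_h$ is $D_h^{-1}X[\psi(e)-\delta(e/h)]$. That of $\sqrt n(Z_{h_0}-Z_h)$ is therefore
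\[
D_h^{-1}X[\delta(e/h)-\delta(e/h_0)]+O(h^r).
\]
A change of variables gives $\E|\delta(e/h)|\le Ch$ and
\[
\E[\psi(e)\delta(e/h)\given X]=a_khf(0\given X)+O(h^2),\qquad\E[\delta^2(e/h)\given X]=b_khf(0\given X)+O(h^2).
\]
Hence $\V(Z_{h_0})=\Sigma+O(h_0)$. Likewise, up to errors of order $h_0+h^r+h^2$, we have $\mathrm{Cov}(Z_{h_0},Z_{h_0}-Z_h)=a_khD^{-1}$ and $\V(Z_{h_0}-Z_h)=b_khD^{-1}$. For $h=h_j$ with $j\ge1$, these errors are $O(hn^{-c_*})$ because $r>1$. Together with the bound on $\E S_h$, this proves $(ii)$ and $(iii)$.\qed

\subsection{A formula for the gain}

Consider estimators of the form
\[
T_\Phi:=A\widehat\beta_{h_0}-n^{-1/2}\,\Phi\big(\widehat V_{h_1},\ldots,\widehat V_{h_N};\widehat\Lambda\big),
\]
where $\Phi:(\mathbb R^p)^N\times\mathcal L\to\mathbb R^p$ is smooth and may depend on $n$. Let $\norm u_v:=\max_j\norm{u_j}/\jb{v_j}$. We write $\partial_j$ and $\dv_j$ for the Jacobian and divergence in $v_j$, and $\mathrm D^l$ for the $l$th differential in $v$. A function $\Gamma(v)\ge0$ is an \emph{envelope} of $\Phi$ if, for all $u$, $v$ and $\Lambda\in\mathcal L$,
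\begin{description}
\item[E1] $\norm{\mathrm D^l\Phi(v;\Lambda)[u,\ldots,u]}\le\sqrt{\Gamma(v)}\,\norm u_v^l$ for $l=0,1,2$, and $\norm{\partial_\Lambda\Phi(v;\Lambda)}\le\sqrt{\Gamma(v)}$;
\item[E2] $\sum_j\sqrt{h_j}\,\norm{\partial_j\Phi(v;\Lambda)}\le\Gamma(v)$;
\item[E3] $\Gamma(v+u)\le C\,\Gamma(v)$ if $\norm u_v\le1/2$, and $\Gamma(v)\le C(1+\max_jh_j\norm{v_j}^2)$.
\end{description}

\hd{Lemma 3}\emph{Let $V:=(V_1,\ldots,V_N)$. After decreasing $c_*$ if necessary, every $\Phi$ with envelope $\Gamma$ satisfies}
\[
\cG_n(T_\Phi,P)=\E\Big[2\sum_{j=1}^N\sqrt{h_j}\,\dv_j\Phi(V;\Lambda)-\norm{\Phi(V;\Lambda)}^2\Big]+O(n^{-c_*})\big[\eta_r+\E\Gamma(V)\big].
\]

\hd{Proof of Lemma 3}Unless stated otherwise, $\Phi$ and $\Gamma$ are evaluated at $V$ and the true $\Lambda$. On the event of Lemma 2$(i)$, write $\widehat V-V=u+\tilde u$, with $\norm u_V\le CLn^{-1/6}$ and $\norm{\tilde u_j}\le CLh_j^r\le n^{-c}\sqrt{h_j}$. The mean value theorem and E1--E3 give $\sqrt n(T_\Phi-\theta)=\zeta-\Phi+\rho$, with
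\[
\norm\rho\le CL\big(n^{-1/3}+n^{-1/6}\sqrt\Gamma\big)+Cn^{-c}\min\{\Gamma,\sqrt\Gamma\}.
\]
On this event $\Gamma=o(n)$, so the truncation in the loss is inactive. Since $\norm\zeta\le C\sqrt L$ and $\norm\Phi\le\sqrt\Gamma$,
\[
\big|n\norm{T_\Phi-\theta}^2-\norm{\zeta-\Phi}^2\big|\le CL^2\big(n^{-1/3}+n^{-1/6}\sqrt\Gamma+n^{-c}\,\Gamma\big).
\]
The right-hand side is $O(n^{-c_*})(\eta_r+\Gamma)$ for small $c_*$, as $\eta_r$ exceeds $n^{-1/3}$ by a power of $n$. The exceptional event contributes $O(n^{-8})$. By Lemmata 1 and 2$(ii)$, the gain thus equals $2\,\E[(\zeta-\E\zeta)'\Phi]-\E\norm\Phi^2$ up to the stated remainder.

Let $\omega_i:=(\omega_{i1},\ldots,\omega_{iN})$ and $V^{(i)}:=V-\omega_i/\sqrt n$, which is independent of $(\zeta_i,\omega_i)$. By Lemma 2$(iii)$ and E3, $\Gamma$ varies by a bounded factor between $V^{(i)}$ and $V$, and $\E\max_j\norm{\omega_{ij}}^2\le CN$. Expand $\Phi$ to second order around $V^{(i)}$ and use $\E\zeta_i=0$ and E1. This yields
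\[
\E[(\zeta-\E\zeta)'\Phi]=\E\big[\zeta_1'\,\mathrm D\Phi(V^{(1)})[\omega_1]\big]+O(Nn^{-1/2})\,\E\sqrt\Gamma.
\]
The leading term is unchanged if $(\zeta_1,\omega_1)$ is replaced by a copy independent of the sample. We may then replace $V^{(1)}$ by $V$ with an error of the same order as above. The result is $\sum_j\tr\{\E[\partial_j\Phi]\,\mathrm{Cov}(V_j,\zeta)\}$. Lemma 2$(iii)$ and E2 complete the proof.\qed

\vskip 1em
The linear rule $\Phi=a_k\sqrt{h_j}\,\Lambda v_j$ gives $T_\Phi=A\widehat\beta_{h_j}$ and has envelope $Ch_j\jb{v_j}^2$. Lemmata 2 and 3 imply that
\begin{equation}\label{eq:linear}
\cG_n(A\widehat\beta_{h_j},P)=h_j\big[c_k\tr\Lambda-a_k^2\norm{\Lambda\mu_j}^2+o(1)\jb{\mu_j}^2\big].
\end{equation}

\subsection{A differential inequality for arbitrary estimators}

Let $f_0$ be the logistic density of Assumption Q. Then $f_0(0)=\tau(1-\tau)$ and each ratio $f_0^{(j)}/f_0$ is bounded. Let $D_0:=\tau(1-\tau)\E[XX']$ and $\Lambda_0:=AD_0^{-1}A'$. For $f=f_0$, both $\Lambda$ and $A\Sigma A'$ equal $\Lambda_0$. The matrix $W:=D_0^{-1}A'\Lambda_0^{-1}$ satisfies $AW=I_p$ and $W'D_0W=\Lambda_0^{-1}$.

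Fix an odd $C^\infty$ function $q$ that equals $1/2$ for large arguments, and let $b_q:=\int[q(u)-\frac12\mathrm{sign}(u)]^2\dd u$. For small $w>0$, let $\psi_w(e):=x_w+y_w\,q(e/w)$, where $x_w$ and $y_w$ are such that $(\psi_w-\psi)f_0$ integrates to zero on each half-line. These two linear equations give $x_w=\tau-1/2+O(w)$ and $y_w=1+O(w)$. Since $\psi_w-\psi$ is orthogonal to $\psi$ under $f_0$,
\begin{equation}\label{eq:psi}
\int\psi_w^2f_0=\tau(1-\tau)(1+b_qw)+O(w^2),\qquad\int|\psi_w-\psi|f_0\le Cw.
\end{equation}
For $\eta_r\le w_0\le w\le L\eta_{\bar s}$ and $t,u\in\mathbb R^p$, let $P_{t,u}$ have coefficient $\beta=Wt/\sqrt n$ and error density
\[
f_{t,u}(e\given x):=f_0(e)+\frac{x'W}{\sqrt n}\Big\{t\,\big[f_0^{(1)}+f_0\psi_{w_0}\big](e)+u\,\big[f_0(\psi_w-\psi_{w_0})\big](e)\Big\}.
\]
Both bracketed functions integrate to zero on each half-line. Hence \eqref{eq:model} holds exactly, with $\sqrt n\,\theta=t$. On the diagonal $u=t$, the fine scale $w_0$ cancels.

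\hd{Lemma 4}$(i)$ \emph{There is $c_0\in(0,1)$ such that $P_{t,u}\in\cP_r$ if $\norm t,\norm u\le c_0\sqrt n\,w_0^r$, and $P_{t,t}\in\cP_s$ if $\norm t\le c_0\sqrt n\,w^s$.}

\noindent$(ii)$ \emph{Fix $C_0\ge1$. For every estimator $T$, there are a $C^1$ field $b(t,u)\in\mathbb R^p$ and a function $\alpha(t,u)\ge\norm{b(t,u)}^2$ such that
\begin{equation}\label{eq:diff}
\cG_n(T,P_{t,u})\le-2\dv_t(\Lambda_0b)-\alpha+w_0\big[b_q\tr\Lambda_0+o(1)\big],
\end{equation}
uniformly in $T$ and in $\norm t,\norm u\le\min\{c_0\sqrt n\,w_0^r,\,C_0w_0^{-1/2}\}$.}

\noindent$(iii)$ \emph{For such $t$, $b(t,\cdot)$ is a polynomial and, for all $u\in\mathbb C^p$,}
\[
\norm{b(t,u)}\le C\big[\sqrt{\alpha(t,0)}+\sqrt w\,\big]\exp(Cw\norm u^2).
\]
As $w_0\ge\eta_r$, the range in $(ii)$ contains all $\norm t,\norm u\le c_0w_0^{-1/2}$.

\hd{Proof of Lemma 4}The $j$th derivative of $f_0\psi_w$ is bounded by $Cw^{-j}f_0$. By interpolation, its H\"older norm of order $s$ is $O(w^{-s})$. The same holds for $w_0$ and $r$, and $(i)$ follows from the margin in Assumption Q.

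Projecting $T$ on the ball of radius $1/2$ around zero does not increase the loss on this submodel, and it makes the truncation inactive. Let $U$ be $\sqrt n$ times the projected estimator. With $\Delta:=f_{t,u}-f_0$, the score of the sample for $t$ is
\[
S=\frac1{\sqrt n}\sum_{i=1}^n\sigma_i,\qquad\sigma_i:=W'X_i\,\frac{f_0\psi_{w_0}-\Delta^{(1)}}{f_0+\Delta}\,(e_i\given X_i).
\]
Let $\varepsilon:=(nw_0)^{-1/2}$, so that $\varepsilon\le w_0^r=o(w_0)$. On the stated range,
\[
|\Delta|\le C\varepsilon f_0,\qquad\int|\Delta^{(1)}|\le C\varepsilon,\qquad\int[\Delta^{(1)}]^2/f_0\le C\varepsilon^2/w_0\le C\varepsilon.
\]
By \eqref{eq:psi}, $\E[SS']=(1+b_qw_0)\Lambda_0^{-1}+o(w_0)$. In addition $D=D_0+O(\varepsilon)$, so Lemma 1 gives $\mathcal R_n(A\widehat\beta,P_{t,u})=\tr\Lambda_0+o(w_0)$.

Define $b:=\E U-t$ and $\alpha:=\E\norm{U-t-\Lambda_0S}^2\ge\norm b^2$. As $U$ is bounded, we may differentiate under the integral sign to get $\E[US']=I_p+\partial_tb$. Therefore,
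\[
\E\norm{U-t}^2=\alpha+2\,\E[(U-t)'\Lambda_0S]-\E\norm{\Lambda_0S}^2=\alpha+2\dv_t(\Lambda_0b)+(1-b_qw_0)\tr\Lambda_0+o(w_0),
\]
which proves $(ii)$.

For $(iii)$, take expectations and scores under $P_{t,0}$. The likelihood ratio of $P_{t,u}$ for the whole sample is the polynomial
\[
\ell(u):=\prod_{i=1}^n\big(1+u'\xi_i/\sqrt n\big),\qquad\xi_i:=W'X_i\,\frac{f_0(\psi_w-\psi_{w_0})}{f_{t,0}}\,(e_i\given X_i).
\]
We have $\E\xi_i=0$. By \eqref{eq:psi} and the bounds on $\Delta$, both $\E\norm{\xi_i}^2$ and $\E\norm{\sigma_i}\norm{\xi_i}$ are $O(w)$. For complex $u$, it follows that $\E|\ell(u)|^2\le\exp(Cw\norm u^2)$ and $\norm{\E[S\ell(u)]}=\norm{\E[\sigma_1\xi_1']u}\le Cw\norm u$. Now write $b(t,u)=\E[(U-t-\Lambda_0S)\ell(u)]+\Lambda_0\E[S\ell(u)]$ and apply the Cauchy-Schwarz inequality.\qed

\vskip 1em
If $w=w_0$, the law $P_{t,u}=:P_t$ does not depend on $u$. Let $\varphi$ be smooth and compactly supported, with $\int\varphi^2=1$, and suppose that $t=y/\sqrt w$ is in the range of Lemma 4$(ii)$ whenever $\varphi(y)\ne0$. Multiply \eqref{eq:diff} by $\varphi^2$, integrate by parts, and use $4\sqrt w\,\varphi\,b'\Lambda_0\nabla\varphi-\norm b^2\varphi^2\le4w\norm{\Lambda_0\nabla\varphi}^2$. This gives
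\begin{equation}\label{eq:avg}
\int\cG_n(T,P_{y/\sqrt w})\,\varphi^2(y)\dd y\le w\Big[4\int\norm{\Lambda_0\nabla\varphi}^2+b_q\tr\Lambda_0+o(1)\Big].
\end{equation}

\subsection{Optimal gain and adaptation}

\hd{Proof of Theorem 1}For $h=c\,\eta_s$, Lemma 2$(ii)$ gives $\norm\mu^2\le Cc^{2s+1}$ on $\cP_s$. For small $c$, the gain in \eqref{eq:linear} is thus at least a positive multiple of $\eta_s$. Conversely, take $w=w_0=\eta_s$ and $\varphi$ supported in $\norm y\le c_0$. All laws in \eqref{eq:avg} then belong to $\cP_s$ by Lemma 4$(i)$, and the right-hand side is at most $C\eta_s$.\qed

\hd{Proof of Theorem 2}The kernel is $C^2$, it decays exponentially along with its derivative, and its moments of orders $1,\ldots,2m-1$ vanish. The Fourier transform of $\delta$ is $\omega^{2m-1}/[\mathrm i(1+\omega^{2m})]$. Thus $\delta$ has exponentially decaying antiderivatives of orders $1,\ldots,m$, the last of which we call $\delta_m$. Plancherel's identity and the beta integral give
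\[
\int\delta_m^2=\int[K^{(m)}]^2=\frac1{2\pi}\int\frac{\omega^{2m-2}\dd\omega}{(1+\omega^{2m})^2}=\cm,\qquad b_k=\frac1{2\pi}\int\frac{\omega^{4m-2}\dd\omega}{(1+\omega^{2m})^2}=(2m-1)\cm.
\]
Similarly, $a_k=\frac12\int|u|k(u)\dd u=\frac1{2\pi}\int\omega^{2m-2}(1+\omega^{2m})^{-1}\dd\omega=2m\,\cm$. Hence $c_k=(2m+1)\cm$, and Assumption K holds.

The bias term in \eqref{eq:linear} is $(A\,\E Z_{h_0}-A\,\E Z_h)^2$. Here $A\,\E Z_{h_0}=O(n^{-1/6})=o(\sqrt h)$ and
\[
-A\,\E Z_h=\sqrt n\int\delta(u/h)\phi_P(u)\dd u+O(\sqrt n\,h^{2r+1}).
\]
The remainder is $o(\sqrt h)$ because $4r+1>2m$. If $\cJ_h(P)<\infty$, integrate by parts $m$ times on $|u|\le\sqrt h$. The tails and the boundary terms are exponentially small, as $\phi_P$ has bounded derivatives up to order $m-1$. By the Cauchy-Schwarz inequality, $|A\,\E Z_h|\le[\cm nh^{2m+1}\cJ_h(P)]^{1/2}+o(\sqrt h)$. Substituting in \eqref{eq:linear} proves \eqref{eq:sharp}.

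For the converse, take $w=w_0=h$ and $t=y/\sqrt h$. Since $r<m-1/2$, we have $nh^{2r+1}\to\infty$, so Lemma 4 applies for $y$ in any fixed compact set. On such a set, $\Lambda\to\Lambda_0$ and $AD^{-1}\E[XX']Wf_0(0)\to1$ uniformly. The leading part of $\phi_P^{(m)}(u)$ is therefore $n^{-1/2}th^{-m}q^{(m)}(u/h)$, and the other parts have vanishing $L^2$ norm on $|u|\le\sqrt h$. Hence $nh^{2m}\cJ_h(P_t)=y^2\int[q^{(m)}]^2+o(1)$. By \eqref{eq:avg}, the $\varphi^2$-average of $\cG_n(T,P_t)+\cm nh^{2m+1}\cJ_h(P_t)$ is at most
\[
h\Big[4\Lambda_0^2\int[\varphi^{(1)}]^2+b_q\Lambda_0+\cm\int[q^{(m)}]^2\int y^2\varphi^2+o(1)\Big].
\]
Choose $q$ so that $q-(K-1/2)$ is small in the Sobolev norm of order $m$. Choose $\varphi^2$ as a smooth truncation of the centered normal density with variance $\Lambda_0/\cm$. The three terms are then arbitrarily close to $\cm\Lambda_0$, $(2m-1)\cm\Lambda_0$ and $\cm\Lambda_0$, which proves \eqref{eq:sharp2}.\qed

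\hd{Proof of Theorem 3}Let $\gamma_j:=h_j\jb{v_j}^{-2}$, $\varpi_j:=h_j^{-1/8}\gamma_j^{1/4}$, $\varpi:=\sum_j\varpi_j$, $\pi_j:=\varpi_j/\varpi$ and $\bar\gamma:=\sum_j\pi_j\gamma_j$. With $\bar\nabla:=\sum_j\sqrt{h_j}\,\nabla_{v_j}$, the estimator $\widetilde\theta$ is $T_\Phi$ for
\[
\Phi=-\bar\nabla\ln\varpi=\sum_j\pi_j\Phi_j,\qquad\Phi_j:=\tfrac12\sqrt{h_j}\,v_j\jb{v_j}^{-2}.
\]
We first check that $C\bar\gamma$ is an envelope. In the norm $\norm\cdot_v$, the differentials of orders up to two of $\Phi_j$ and $\pi_j$ are bounded by $C\sqrt{\gamma_j}$ and $C\pi_j$, respectively. As $\sum_j\pi_j\sqrt{\gamma_j}\le\sqrt{\bar\gamma}$, E1 holds. Next,
\[
\partial_j\Phi=\pi_j\partial_j\Phi_j+\pi_j(\Phi_j-\Phi)(\nabla_{v_j}\ln\varpi_j)',
\]
so that $\sqrt{h_j}\,\norm{\partial_j\Phi}\le C\pi_j(\gamma_j+\sqrt{\gamma_j\bar\gamma})$. This gives E2, and E3 is immediate.

For $p\ge3$, the Laplacian of $\jb v^{-1/2}$ is at most $-\frac12(p-\frac52)\jb v^{-5/2}\le-\frac14\jb v^{-5/2}$. Consequently,
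\[
2\bar\nabla\cdot\Phi-\norm\Phi^2=-2\,\frac{\bar\nabla\cdot\bar\nabla\varpi}\varpi+\norm\Phi^2\ge\frac{\bar\gamma}2.
\]
Lemma 3 then gives $\cG_n(\widetilde\theta,P)\ge\frac14\E\bar\gamma(V)-o(\eta_r)$.

We claim that $\E\bar\gamma(V)\ge ch_l$ for every $l$ with $\norm{\mu_l}\le C$. By Chebyshev's inequality, $\norm{V_l}$ is bounded by a constant with probability at least $1/2$. On this event, $\gamma_l\ge ch_l$ and $\varpi_l\ge ch_l^{1/8}$. Because the grid is geometric,
\[
\sum_{j:\,\gamma_j<\gamma_l}\varpi_j\le\sum_{j<l}h_j^{1/8}+\gamma_l^{1/4}\sum_{j>l}h_j^{-1/8}\le C\varpi_l.
\]
The indices with $\gamma_j\ge\gamma_l$ thus carry a total weight of at least $1/(1+C)$, and the claim follows.

By Lemma 2$(ii)$, the claim applies to $l=1$, which absorbs the term $o(\eta_r)$. On $\cP_s$ it also applies to the index with $\eta_s/2<h_l\le\eta_s$. Finally, if $\cG_n(A\widehat\beta_{h_l},P)>0$, then \eqref{eq:linear} shows that $\norm{\mu_l}\le C$ and that this gain is at most $Ch_l$. The claim applies once more.\qed

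\subsection{The tradeoff between gain and loss}

\hd{Proof of Theorem 4}The case $p\ge3$ follows from Theorems 1 and 3. Let $p\le2$ and $w_0:=\eta_r+H$. It suffices to treat $\varrho=\eta_s/w_0\ge\varrho_0$, for a constant $\varrho_0$ of our choice. Indeed, $\cG_n^*$ is nondecreasing in $H$, it is at most $C\eta_s$ by Theorem 1, and $\eta_s/\eta_r\to\infty$.

Let $\kappa_0:=\varrho^{-1/2}$ if $p=1$, and $\kappa_0:=1/\ln\varrho$ if $p=2$. For constants $c_1>0$ and $c_2\in(0,1]$, chosen differently in the two halves of the proof, set
\[
\Omega^2:=c_1\ln\frac1{\kappa_0},\quad w:=c_2\,\eta_s\,\Omega^{-\frac2{2s+1}},\quad R:=\sqrt{\frac w{w_0}},\quad\kappa:=\begin{cases}1/R&\text{if }p=1,\\1/(1+2\ln R)&\text{if }p=2.\end{cases}
\]
If $\varrho_0$ is large given $c_1$ and $c_2$, then $\Omega\ge1$, $\varrho^{1/4}\le R\le\varrho^{1/2}$ and $\kappa_0/2\le\kappa\le\sqrt{\kappa_0}$. Moreover, $nw^{2s+1}=c_2^{2s+1}\Omega^{-2}$. The order stated in the theorem is that of $w\kappa\Omega^p$.

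\paragraph{Upper bound on the gain.} Take $c_2=1$. Let $T$ have gain at least $-H$ on $\cP_r$ and at least $G$ on $\cP_s$. In Lemma 4, substitute $t=y/\sqrt w$ and $u=\mu/\sqrt w$, and define
\[
B(y,\mu):=\Lambda_0b(t,u)/\sqrt w,\qquad\cD(y,\mu):=-2\dv_yB(y,\mu)+(b_q\tr\Lambda_0+2)R^{-2}.
\]
Since $H\le w_0$, inequality \eqref{eq:diff} and Lemma 4$(i)$ imply that
\begin{align}
\cD(y,\mu)&\ge\alpha/w\ge c\norm{B(y,\mu)}^2&&\text{if }\norm y,\norm\mu\le c_0R,\label{eq:pos}\\
\cD(y,y)&\ge G/w&&\text{if }\norm y\le c_0/\Omega.\label{eq:diag}
\end{align}
We bound the integral of $\cD$ on slices with $\mu$ fixed and then transfer the bound to the diagonal.

\emph{Step 1: slices.} There is a Lipschitz function $\varphi$ that equals one on the unit ball, vanishes for $\norm y\ge c_0R$, and satisfies $\int\norm{\nabla\varphi}^2+R^{-2}\int\varphi^2\le C\kappa$. For $p=1$, let it decrease linearly in $|y|$ between $1$ and $c_0R$. For $p=2$, let it decrease linearly in $\ln\norm y$ between $\norm y=1$ and $\norm y=\sqrt R$. Integration by parts and \eqref{eq:pos} give
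\[
\int\cD\varphi^2\dd y\le4\int\varphi\,B'\nabla\varphi\dd y+C\kappa\le\frac12\int\cD\varphi^2\dd y+C\kappa.
\]
Therefore,
\begin{equation}\label{eq:slice}
\int_{\norm y\le1}\cD(y,\mu)\dd y\le C\kappa\qquad\text{for every }\norm\mu\le c_0R.
\end{equation}

\emph{Step 2: a reproducing formula.} By Lemma 4$(iii)$, \eqref{eq:pos} and Cauchy's estimate, there is a constant $C_1$ such that
\begin{equation}\label{eq:growth}
\norm{B(y,\mu)}+\norm{\partial_\mu B(y,\mu)}\le C\big[1+\cD(y,0)\big]\exp(C_1\norm\mu^2)\qquad\text{for }\norm y\le1,\ \mu\in\mathbb C^p.
\end{equation}
Let $\chi$ be a real even Schwartz function whose Fourier transform equals one on the unit ball. Define $\mathcal N(z):=\Omega^p\chi(\Omega z)\exp\{-(2C_1+1)\norm z^2\}$. If $\Psi$ is entire with $|\Psi(\mu)|\le\exp(C_1\norm\mu^2)$, then for real $\norm\mu\le1$,
\begin{equation}\label{eq:repro}
\Big|\Psi(\mu)-\int_{\norm z\le\Omega}\Psi(\mu+z)\,\mathcal N(z)\dd z\Big|\le C\exp(-c\,\Omega^2).
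\end{equation}
To see this, note that $z\mapsto\Psi(\mu+z)\exp\{-(2C_1+1)\sum_lz_l^2\}$ is entire and bounded in modulus by $C\exp(-\norm{\mathrm{Re}\,z}^2+C\norm{\mathrm{Im}\,z}^2)$. Shifting the contour shows that its Fourier transform is bounded by $C\exp(-c\norm\omega^2)$. By Fourier inversion, its value at zero and its integral against $\Omega^p\chi(\Omega z)$ differ only through frequencies $\norm\omega>\Omega$. These frequencies, as well as the region $\norm z>\Omega$, contribute at most $C\exp(-c\,\Omega^2)$.

Let $E(y,\mu):=B(y,\mu)-\int_{\norm z\le\Omega}B(y,\mu+z)\mathcal N(z)\dd z$. By \eqref{eq:growth} and \eqref{eq:repro},
\[
\norm{E(y,y)}+\norm{(\partial_\mu E)(y,y)}\le C\big[1+\cD(y,0)\big]\exp(-c\,\Omega^2)\qquad\text{for }\norm y\le1.
\]

\emph{Step 3: the diagonal.} Take a smooth $\vartheta$ with $0\le\vartheta\le1$, support in $\norm y\le c_0/\Omega$, $\int\vartheta\ge c\,\Omega^{-p}$ and $\norm{\nabla\vartheta}\le C\Omega$. The chain rule gives $(\dv_yE)(y,y)=\dv[E(y,y)]-(\dv_\mu E)(y,y)$. Integrating the first term by parts and using \eqref{eq:slice} at $\mu=0$, we find
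\[
\Big|\int\vartheta(y)\,(\dv_yE)(y,y)\dd y\Big|\le C\Omega\exp(-c\,\Omega^2).
\]
The constant $c$ here does not depend on $c_1$, so the right-hand side is at most $C\kappa$ once $c_1$ is large. We also have $\int|\mathcal N|\le C$, $R^{-2}\le C\kappa$ and $\Omega+1\le c_0R$. Using $\cD\ge0$ from \eqref{eq:pos},
\[
\int\vartheta(y)\cD(y,y)\dd y\le C\kappa+\int_{\norm\mu\le\Omega+1}\int\vartheta(y)\,\cD(y,\mu)\,|\mathcal N(\mu-y)|\dd y\dd\mu.
\]
On the support of $\vartheta$, $|\mathcal N(\mu-y)|\le C\Omega^p\jb{\Omega\mu}^{-3}$, whose integral in $\mu$ is bounded. By \eqref{eq:slice}, the right-hand side is at most $C\kappa$. Together with \eqref{eq:diag}, this yields $G\le Cw\kappa\Omega^p$.

\paragraph{An estimator that attains the bound.} We may assume that $w\le n^{-c_*}$ and $(nw)^{-1/2}\le n^{-c_*}$. We construct a field $g$ on $\mathbb R^p$ from two parts. The first secures a small gain over a wide region, and the second concentrates that gain within distance $1/\Omega$ of the origin.

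\emph{Step 1: the first part.} For $p=1$, let $g_0(v):=\kappa v/\jb v$ and $\Upsilon(v):=\kappa\jb v^{-3}$. For $p=2$, let
\[
\varpi(v):=1+\ln\frac{R^2+\norm v^2}{1+\norm v^2},\qquad g_0:=-\nabla\ln\varpi,\qquad\Upsilon(v):=\kappa\jb v^{-4}+\tfrac12\norm{g_0(v)}^2.
\]
In the second case, $1\le\varpi\le1/\kappa$, and the Laplacian of $\varpi$ is $4R^2(R^2+\norm v^2)^{-2}-4\jb v^{-4}$. In both cases, therefore,
\begin{equation}\label{eq:base}
\dv g_0-\tfrac12\norm{g_0}^2\ge\Upsilon-4R^{-2},\qquad\Upsilon(v)\ge\kappa\jb v^{-4}.
\end{equation}
For $p=2$, the derivatives of $g_0$ of order $l\ge0$ are $O(\jb v^{-1-l})$. Also, $\norm{g_0(v)}\ge c\kappa/\norm v$ for $1\le\norm v\le R$, so that $\jb v^{-2}\le C\kappa^{-2}[\Upsilon(v)+R^{-2}]$ for all $v$.

\emph{Step 2: the second part.} Let $\Xi\ge0$ be a Schwartz function with $\Xi(0)>0$ and Fourier transform supported in the unit ball. The field
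\[
\bar g_1(\mu):=\int_1^\Omega x^{p-1}\mu\,\Xi(x\mu)\dd x\qquad\text{satisfies}\qquad\dv\bar g_1(\mu)=\Omega^p\,\Xi(\Omega\mu)-\Xi(\mu).
\]
Its Fourier transform is supported in $\norm\omega\le\Omega$, and its derivatives of each order are bounded uniformly in $\Omega$. Let $\Sigma_\Lambda:=b_ka_k^{-2}\Lambda^{-1}$. Define $g_1(\cdot\,;\Lambda)$ by multiplying this Fourier transform by $\exp(\omega'\Sigma_\Lambda\omega/2)$. The mean of $g_1$ under the normal law with mean $\mu$ and variance $\Sigma_\Lambda$ is then $\bar g_1(\mu)$. The function $g_1$, its first four derivatives in $v$ and its derivative in $\Lambda\in\mathcal L$ are all bounded by $Q\jb v^{-4}$, where $Q:=C\exp(C\Omega^2)$. Since $\varrho\le n$, we can choose $c_1$ so small that
\begin{equation}\label{eq:Q}
Q^2\le C\min\big\{\kappa_0^{-1/2},\,n^{c_*/4}\big\}.
\end{equation}

Let $V$ be the statistic of Lemma 2 at bandwidth $w$, with mean $\mu$. Replace its centered summands one at a time by independent centered normal vectors with variance $\Sigma_\Lambda/n$. By Lemma 2$(iii)$, the variances of the summands differ by $O(n^{-1-c_*})$, their third absolute moments are $O(n^{-3/2}w^{-1/2})$, and all intermediate centered sums have bounded fourth moments. Moreover, $\jb{\mu+x}^{-4}\le4\jb\mu^{-4}\jb x^4$. A third-order Taylor expansion at each replacement thus gives
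\begin{equation}\label{eq:lind}
\E\dv g_1(V)=\dv\bar g_1(\mu)+O(Qn^{-c_*})\jb\mu^{-4}\ge\Omega^p\,\Xi(\Omega\mu)-C\jb\mu^{-4}.
\end{equation}

\emph{Step 3: the gain.} Let $g:=\epsilon_1(g_0+\epsilon_2\kappa g_1)$, with $\epsilon_1,\epsilon_2\in(0,1/2]$. Then
\[
2\dv g-\norm g^2\ge2\epsilon_1\Big[\dv g_0-\tfrac12\norm{g_0}^2+\epsilon_2\kappa\dv g_1-\epsilon_2^2\kappa^2\norm{g_1}^2\Big].
\]
By \eqref{eq:Q}, $\kappa Q^2\le C$, and so $\kappa^2\norm{g_1}^2\le C\Upsilon$. By Chebyshev's inequality, $\kappa\jb\mu^{-4}\le C\,\E\Upsilon(V)$. For a small enough constant $\epsilon_2$, \eqref{eq:base} and \eqref{eq:lind} then imply that
\begin{equation}\label{eq:g}
\E\big[2\dv g(V)-\norm{g(V)}^2\big]\ge\epsilon_1\big[\E\Upsilon(V)+2\epsilon_2\kappa\Omega^p\,\Xi(\Omega\mu)-8R^{-2}\big].
\end{equation}
The rule $\sqrt w\,g$ has envelope $CwQ^2(\kappa^2+\kappa\jb v^{-3})$ if $p=1$, and $CwQ^2\jb v^{-2}$ if $p=2$. In the latter case $\kappa^{-2}\le CL^2$. By Step 1 and \eqref{eq:Q}, both envelopes are at most $n^{c_*/2}w(\Upsilon+R^{-2})$.

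Let $\Phi$ be the average of this rule and the linear rule of Theorem 1 for $\cP_r$, whose bandwidth is $c\,\eta_r$. The sum of their envelopes is an envelope of $\Phi$, and that of the linear rule has mean $O(\eta_r)$. The integrand in Lemma 3 is concave in $\Phi$. Lemma 3, \eqref{eq:linear} and \eqref{eq:g} therefore give, for all $P\in\cP_r$,
\[
\cG_n(T_\Phi,P)\ge c_3\eta_r+\epsilon_1\epsilon_2\,w\kappa\Omega^p\,\Xi(\Omega\mu)-5\epsilon_1w_0,
\]
where $c_3>0$ does not depend on $\epsilon_1$. Take $5\epsilon_1\le\min\{c_3,1\}$. As $\Xi\ge0$, the gain is then at least $-H$ on $\cP_r$.

On $\cP_s$, Lemma 2$(ii)$ gives $\norm{\Omega\mu}^2\le Cc_2^{2s+1}$, so $\Xi(\Omega\mu)\ge\Xi(0)/2$ for small $c_2$. Finally, $w\kappa\Omega^p/w_0\ge\kappa R^2$ exceeds any given constant if $\varrho_0$ is large. The gain on $\cP_s$ is thus at least $c\,w\kappa\Omega^p$, which completes the proof.\qed

\end{document}
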